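# Linear $Q$-Learning Is Not Memoryless: Universality with Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows that the weights of linear $Q$-learning approach a bounded set, but not how well the algorithm acts there. One expects that, once the learning rate has decayed, it does no better than the best policy its features can express. We prove this for the $\epsilon$-softmax behavior policy of Meyn (2024) and Liu et al. (2025), and we refute it for the $\epsilon$-greedy policy. After actions are duplicated and a constant is subtracted from the reward, three features of the current observation and action make $\epsilon$-greedy linear $Q$-learning emulate any finite-state agent driven by observations and reward differences. This holds in every environment and from every initialization, while the weights converge to zero. As a consequence, a single three-dimensional feature map makes linear $Q$-learning near-optimal, up to the cost of exploration, in every episodic POMDP with given alphabets and horizon. The benchmark is the best history-dependent policy. The key is a self-correcting memory held in fluctuations of the weights that are as small as the learning rate.

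## 1. Introduction

$Q$-learning (Watkins & Dayan, 1992) with linear function approximation was long regarded as unstable. Meyn (2024) and Liu et al. (2025; 2026) changed this view. Under a sufficiently greedy $\epsilon$-softmax policy with an adaptive temperature, the weights approach a bounded set, almost surely and in $L^2$, at known rates.

Two questions remain. First, how well does the algorithm act inside that set? Sutton (1999) asked this about the chattering of linear SARSA. Second, does the softmax policy behave like the $\epsilon$-greedy policy it stands in for?

There is a natural guess for both. A small learning rate barely moves the weights, so the algorithm should act like one of the policies its features define. Under partial observability these policies are memoryless, and memoryless policies can be very poor (Littman, 1994; Singh et al., 1994).

A small example shows that the guess can fail. Take one weight, two actions with features $+1$ and $-1$, discount factor $0$, and greedy behavior. Let the reward be $0$ for a win and $-1$ for a loss. With learning rate $1/(t+2)$, the rescaled weight $W_t=(t+1)w_t$ obeys
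$$W_{t+1}=W_t+R_{t+1}\operatorname{sgn}W_t .$$
If $0<|w_0|<1$, then $w_t\to0$, and its sign flips exactly when the agent loses. The algorithm plays win-stay, lose-shift forever, a rule that needs one bit of memory.

This paper shows that there is no limit on the amount of such memory.

* **$\epsilon$-greedy linear $Q$-learning with three features can emulate any finite-state agent** (Theorem 1).
* **One feature map, chosen without knowing the dynamics, makes it near-optimal in every episodic POMDP** with given alphabets and horizon (Theorem 2).
* **With the adaptive-temperature softmax policy, no features let it beat the best memoryless policy** (Theorem 3).

The update rule is unmodified, and rewards reach the algorithm only through its TD error. We do present the task in a particular way: each action is listed many times, and a constant is subtracted from the reward. Neither step changes which behaviors are optimal or adds anything to the observation. Both the number of copies and the constant grow with the emulated agent, so our results describe what the algorithm is capable of and are not a practical method. Table 1 compares them with earlier results.

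| | Features depend on | Behavior policy | Weights | Performance |
|---|---|---|---|---|
| Singh et al. (1994) | current observation | fixed | converge | yields a memoryless policy |
| Kara & Yüksel (2021) | window of history | fixed | converge | near-optimal under filter stability |
| Gopalan & Thoppe (2022) | current state | $\epsilon$-greedy, resampled states | follow an inclusion | can be the worst policy |
| Meyn (2024); Liu et al. (2025; 2026) | current state | $\epsilon$-softmax | reach a bounded set | not addressed |
| Theorem 3 | current observation | $\epsilon$-softmax | unrestricted | at most the memoryless optimum |
| Theorem 2 | current observation | $\epsilon$-greedy | converge | near the history-dependent optimum |

*Table 1. Analyses of $Q$-learning with function approximation or partial observability. Theorem 2 uses designed features, duplicated actions, and shifted rewards.*

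## 2. Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $y^+\doteq\max(y,0)$. The upper density of a set $E$ of positive integers is $\limsup_k|E\cap[1,k]|/k$.

**Environments.** Fix finite sets $\mathcal Z$ of observations, $\mathcal A$ of actions, and $\mathcal R\subset[0,1]$ of rewards. At time $t$ the agent sees $Z_t$ and plays $A_t$. An *environment* is any rule for drawing $(R_{t+1},Z_{t+1})$ given the past observations, actions, and rewards. We assume neither a Markov property nor ergodicity.

An *episodic POMDP* with horizon $H$ is a partially observable Markov decision process whose hidden state is redrawn from a fixed law every $H$ steps, independently of the past. We assume that observations from a known subset $\mathcal Z_1\subseteq\mathcal Z$ occur exactly at the first step of each episode. The number of hidden states is arbitrary.

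Let $v_*$ be the largest expected episode return over policies that use the whole history of the episode. Let $v_{\rm mem}$ be the largest over randomized policies that use only $Z_t$.

**Linear $Q$-Learning.** Let $\mathcal L=\{1,\dots,|\mathcal L|\}$ be a set of *labels*. The algorithm chooses a pair $(A_t,L_t)\in\mathcal A\times\mathcal L$, and only $A_t$ is sent to the environment. Thus $(a,\ell)$ is a copy of action $a$. Given features $x:\mathcal Z\times\mathcal A\times\mathcal L\to\mathbb R^d$, a discount factor $\gamma\in[0,1)$, and a reward shift $K$, the iterates are
$$
\begin{aligned}
x_t&=x(Z_t,A_t,L_t),\\
\delta_t&=(R_{t+1}-K)+\gamma V(Z_{t+1},w_t)-x_t^\top w_t,\\
w_{t+1}&=w_t+\alpha_t\delta_tx_t,
\end{aligned}\tag{1}
$$
where $V(z,w)\doteq\max_{a,\ell}x(z,a,\ell)^\top w$.

Under the *$\epsilon$-greedy* policy, each step is independently *exploratory* with probability $\epsilon$, and the pair is then uniform. Otherwise the step is *greedy*, and the pair maximizes $x(Z_t,a,\ell)^\top w_t$. Ties are broken by a fixed order in which smaller labels come first.

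The *$\epsilon$-softmax* policy of Liu et al. (2025) is
$$
\mu_w(a,\ell\mid z)=\frac{\epsilon}{|\mathcal A||\mathcal L|}+(1-\epsilon)\frac{\exp(\kappa_wx(z,a,\ell)^\top w)}{\sum_{a',\ell'}\exp(\kappa_wx(z,a',\ell')^\top w)},\qquad \kappa_w=\frac{\kappa_0}{\max(1,\|w\|)}.\tag{2}
$$

**Finite-State Agents.** Let $\mathcal D\doteq\{r-r':r,r'\in\mathcal R\}$. A *finite-state agent* consists of a finite set $\mathcal M$ of memory states and two maps
$$F:\mathcal M\times(\mathcal Z\times\mathcal D)\to\mathcal M,\qquad \pi:\mathcal M\times(\mathcal Z\times\mathcal D)\to\mathcal A .$$
In state $M$ with input $I$, it plays $\pi(M,I)$ and moves to $F(M,I)$.

The agent is consulted only at the greedy times $\tau_1<\tau_2<\cdots$. With $R^{(j)}\doteq R_{\tau_j+1}$, its input at time $\tau_j$ is
$$I_j\doteq(Z_{\tau_j},\Delta_j),\qquad \Delta_j\doteq R^{(j-1)}-R^{(j-2)},$$
where $\Delta_1=\Delta_2=0$. It therefore knows the rewards of its own steps up to one additive constant.

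## 3. Main Results

**Assumption LR.** $\alpha_t=\alpha/(t+t_0)^\nu$ for some $\alpha>0$, $t_0>0$, and $\nu\in(0.5,1]$.

**Theorem 1 (Universality of Linear $Q$-Learning).** *Fix a finite-state agent, $\gamma\in[0,1)$, and $\eta>0$. There exist a shift $K$, a label set $\mathcal L$, features $x$ with $d=3$, and a map $\operatorname{dec}:\mathbb R^3\to\mathcal M$ with the following property. For every environment, every $w_0$, every $\epsilon\in[0,1/2]$, and every learning rate satisfying Assumption LR, the $\epsilon$-greedy iterates (1) almost surely satisfy both statements below.*

*(1) $\|w_t\|=O(\alpha_t\ln t)$.*

*(2) Let $M_j\doteq\operatorname{dec}(w_{\tau_j}/\alpha_{\tau_j})$, and call $j$ faithful if*
$$A_{\tau_j}=\pi(M_j,I_j)\quad\text{and}\quad M_{j+1}=F(M_j,I_j).$$
*The unfaithful indices have upper density at most $\eta$. If $\epsilon=0$, there are only finitely many.*

The proof is in Section 5.1. The weights have the same limit and obey the same rate whichever agent is emulated. So even fast convergence of the weights does not determine how the algorithm acts. The emulated agent may itself be a learning algorithm, which gives the next result.

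**Theorem 2 (Near-Optimality in Every Episodic POMDP).** *Fix $\mathcal Z,\mathcal Z_1,\mathcal A,\mathcal R,H$, $\gamma\in[0,1)$, and $\eta>0$. There exist $K$, $\mathcal L$, and features $x$ with $d=3$ with the following property. For every episodic POMDP with these alphabets and horizon, every $w_0$, every $\epsilon\in[0,1/2]$, and every learning rate satisfying Assumption LR, the $\epsilon$-greedy iterates (1) satisfy*
$$w_t\to0\quad\text{and}\quad\liminf_{k\to\infty}\frac1k\sum_{t<kH}R_{t+1}\ge(1-\epsilon)^Hv_*-\eta\qquad\text{a.s.}$$

The proof is in Section 5.2. The factor $(1-\epsilon)^H$ is the probability that an episode has no exploratory step. No realizability or observability condition is needed.

**Theorem 3 ($\epsilon$-Softmax Is Memoryless).** *Let Assumption LR hold. For every episodic POMDP and every choice of $d,x,\mathcal L,K,\gamma,\epsilon,\kappa_0$, and $w_0$, the iterates (1) with behavior policy (2) satisfy*
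$$\limsup_{k\to\infty}\frac1k\sum_{t<kH}R_{t+1}\le v_{\rm mem}\qquad\text{a.s.}$$

The proof is in Section 5.3. To compare Theorems 2 and 3, consider a recall task with $H=2$. The first observation is a uniformly random cue among $n$, the second is blank, and the only reward is $1$ for naming the cue with the second action. Here $v_*=1$ and $v_{\rm mem}=1/n$.

With the features of Theorem 2, $\epsilon$-greedy $Q$-learning earns at least $(1-\epsilon)^2-\eta$ per episode. With the same features, $\epsilon$-softmax $Q$-learning earns at most $1/n$, however large $\kappa_0$ is. So does the policy obtained by freezing the weights at any time.

**Remark 1.** One feature is not enough for Theorem 2. When $d=1$, the greedy action depends only on the observation and the sign of $w$, so the return on the recall task is at most $3/n$. We do not know whether two features suffice.

## 4. Related Works

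The closest works are Meyn (2024) and Liu et al. (2025; 2026). Liu et al. (2025) control the changing behavior policy through a strong Lipschitz property, their Lemma 5, and note that $\epsilon$-greedy policies lack it. Our results show that this property changes what the algorithm can do. It alone yields the ceiling in Theorem 3, which Theorem 2 exceeds.

Gordon (2001) bounds the chattering of linear SARSA. Gopalan & Thoppe (2022) describe the limit points of $\epsilon$-greedy methods through a differential inclusion, with states drawn from stationary distributions. Mehta & Meyn (2026) exhibit multiple fixed points even when the optimal action value is representable. These works locate the weights on a scale of order one, whereas the behavior we study is determined on the scale $\alpha_t$.

Under partial observability, Singh et al. (1994) and Perkins & Pendrith (2002) study fixed points associated with memoryless policies. Methods that go further give the learner more input. Examples are a window of history (Kara & Yüksel, 2021), a periodic clock (Sinha et al., 2024), and memory bits that the agent writes with extra actions and later observes (Littman, 1994; Peshkin et al., 1999). Our labels resemble those extra actions, but nothing they write is ever observed.

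That weight updates can serve as memory is not a new idea. Sutton et al. (2007) show that tracking with a non-vanishing learning rate can beat every fixed solution. Krueger et al. (2020) observe experimentally that $\epsilon$-greedy $Q$-learning can stay near a tie and exploit correlations between consecutive actions. Near the origin, our recursion is a form of herding (Welling, 2009), and its boundedness is in the spirit of the perceptron cycling theorem (Block & Levin, 1970).

Universality results are known for gradient descent with designed networks and initializations (Finn & Levine, 2018; Abbe & Sandon, 2020) or designed data (Chatziafratis et al., 2019). Our setting has three weights, a vanishing learning rate, and no control over the initialization or the environment. The emulation must therefore be self-stabilizing in the sense of Dijkstra (1974).

## 5. Proofs of the Main Results

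### 5.1. Proof of Theorem 1

*Proof.* Let $W_t\doteq w_t/\alpha_t$. When $w_t$ is small, (1) is approximately
$$W_{t+1}=W_t-(K-R_{t+1})x_t,$$
which does not slow down as $\alpha_t\to0$. We will make the first two coordinates of $W_t$ alternate between about $(0,K)$ and about $(K,0)$. The larger one supplies a unit of length, the smaller one records the last reward difference, and the third coordinate stores the memory state.

**Encoding the agent.** A greedy feature vector is a subgradient of the convex function $V(z,\cdot)$. So the amount subtracted from the memory coordinate must be monotone in that coordinate, while $F$ is arbitrary. Our first lemma reconciles the two.

Let $\bar{\mathcal D}\doteq\mathcal D\cup\{-8,8\}$ and $\mathcal I\doteq\mathcal Z\times\bar{\mathcal D}$. Extend $F$ and $\pi$ arbitrarily to inputs in $\mathcal I$.

**Lemma 1.** *There exist a finite set of codes $\mathcal C\subset\mathbb Z$ with extreme elements $\pm\Lambda$, a map $\operatorname{st}:\mathcal C\to\mathcal M$, and maps $T_i:\mathcal C\to\mathcal C\setminus\{\pm\Lambda\}$ such that, for every $i\in\mathcal I$:*

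*(i) $\operatorname{st}(T_ic)=F(\operatorname{st}(c),i)$ for $c\ne\pm\Lambda$;*

*(ii) $c\mapsto c-T_ic$ is strictly increasing, and $T_i(\pm\Lambda)=0$.*

The proof is in Section B.1. For $c\in\mathcal C$ and $\sigma\in\{-1,1\}$, define
$$J(c,\sigma)\doteq\{y\in\mathbb R: c\text{ is a nearest code to }y,\ \sigma(y-c)\ge0\},\qquad\theta_i(c,\sigma)\doteq c-T_ic+\sigma/5 .$$
The intervals $J(c,\sigma)$ tile the line. By Lemma 1(ii), the numbers $\theta_i(c,\sigma)$ increase strictly from left to right. For every $i$, their extreme values are $\pm\Gamma$, where $\Gamma\doteq\Lambda+1/5$.

Consider the continuous function that vanishes at $0$ and has slope $\theta_i(c,\sigma)$ on $J(c,\sigma)$. It is convex. Writing its affine pieces as $\theta_i(c,\sigma)y-\phi_i(c,\sigma)$, we obtain
$$(c,\sigma)\text{ maximizes }\theta_i(c,\sigma)y-\phi_i(c,\sigma)\iff y\in J(c,\sigma).\tag{3}$$

Choose $\kappa\in(0,1/5]$ such that distinct elements of $\bar{\mathcal D}$ are at least $5\kappa$ apart. Let $\mathcal G\doteq\{D\pm\kappa:D\in\bar{\mathcal D}\}$ and $\bar g\doteq8+\kappa$. For $g\in\mathcal G$, let $D(g)$ be the element of $\bar{\mathcal D}$ at distance $\kappa$ from $g$. Let $\Phi\doteq\max|\phi_i(c,\sigma)|$, and choose $\beta>0$ with $4\beta^2\Phi\le\kappa^2/16$.

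**The features.** A *working label* is a tuple
$$\ell=(b,g,c,\sigma)\in\{1,2\}\times\mathcal G\times\mathcal C\times\{-1,1\}.$$
For an observation $z$, put $i=(z,D(g))$ and define
$$
f(z,\ell)\doteq\Big(1-\frac{g^2/2+\beta^2\phi_i(c,\sigma)}{K^2}\Big)(e_{3-b}-e_b)+\frac{g\,e_b+\beta\,\theta_i(c,\sigma)\,e_3}{K}.\tag{4}
$$
Fix a working label $\ell_0$ whose code is $\Lambda$. For each working label $\ell$, set
$$x(z,a,\ell)\doteq\begin{cases}f(z,\ell)&\text{if }a=\pi(\operatorname{st}(c),i),\\ f(z,\ell_0)&\text{otherwise.}\end{cases}\tag{5}$$

After the working labels we list *idle labels*, whose features are zero. Let $\zeta$ be the fraction of all labels that are working. We will choose $K$ large and then $\zeta$ small.

For $W\in\mathbb R^3$, write
$$u\doteq\min(W_1,W_2),\qquad v\doteq\max(W_1,W_2),\qquad\lambda\doteq\frac{v-u}{K},\qquad m\doteq\frac{W_3}{\beta}.$$
Define $\operatorname{dec}(W)\doteq\operatorname{st}(c)$, where $c$ is the code nearest to $m$, with ties broken downward. Call a working label *maximizing* at $(z,W)$ if it maximizes $f(z,\ell)^\top W$.

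**Lemma 2.** *For all sufficiently large $K$, the following hold.*

*(i) There is $c_0>0$ such that, for all $z,z',W$,*
$$V(z,W)=\max_\ell f(z,\ell)^\top W\ge c_0\|W\|\qquad\text{and}\qquad\gamma V(z',W)\le\tfrac{1+\gamma}2V(z,W).$$

*(ii) Every maximizing label $(b,g,c,\sigma)$ has $W_b=u$. If $\lambda>0$, then also*
$$|u/\lambda-g|\le\operatorname{dist}(u/\lambda,\mathcal G)+\kappa/4\qquad\text{and}\qquad m/\lambda\in J(c,\sigma).$$

*(iii) If $\lambda\le3$ and $|u|\ge30$, every maximizing label has $g=\bar g\operatorname{sgn}u$.*

The proof is in Section B.2. By part (i) and the tie-breaking order, the feature of every greedy step is $f(Z_t,\ell)$ for a maximizing label $\ell$. In the second case of (5), we take this label to be $\ell_0$.

**Self-stabilization.** The next lemma is deterministic. It says that greedy updates bring any initial vector into a correct emulation.

**Lemma 3.** *For all sufficiently large $K$ and every $Y>0$, there is an integer $N\ge 2$ with the following property. Consider a finite or infinite sequence with $\|W^{(0)}\|\le Y$ and*
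$$W^{(j+1)}=W^{(j)}-(K-R^{(j)})f(z_j,\ell_j)+\xi_j,\qquad\|\xi_j\|\le1/K,\tag{6}$$
*where $z_j\in\mathcal Z$ and $R^{(j)}\in\mathcal R$ are arbitrary and $\ell_j=(b_j,g_j,c_j,\sigma_j)$ is maximizing at $(z_j,W^{(j)})$. Let $\Delta_j=R^{(j-1)}-R^{(j-2)}$. Then every update with $j\ge N$ satisfies*
$$
\begin{gathered}
D(g_j)=\Delta_j,\qquad c_j\ne\pm\Lambda,\qquad\operatorname{dec}(W^{(j)})=\operatorname{st}(c_j),\\
\operatorname{dec}(W^{(j+1)})=F\big(\operatorname{st}(c_j),(z_j,\Delta_j)\big).
\end{gathered}
$$

The proof is in Section B.3. We now fix $K\ge2$ large enough for Lemmas 2 and 3.

**Exploration.** An exploratory step with an idle label leaves $w_t$ unchanged. We call an exploratory step with a working label a *fault*. The types of the steps (greedy, idle, or fault) are i.i.d., and a fault has probability $\epsilon\zeta$.

**Lemma 4.** *There exist $\zeta_0>0$ and $B$, depending only on $f$, $K$, and $\gamma$, such that the following holds whenever $\zeta\le\zeta_0$ and $y>0$. Almost surely, $\|W_t\|=O(\ln t)$, and the set $\{t:\|W_t\|>B+y\}$ has upper density at most $20e^{-y/c_0}$.*

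The proof is in Section B.4. This gives statement (1).

Since $\epsilon\le1/2$, the Borel–Cantelli lemma gives $\tau_{j+1}-\tau_j=O(\ln\tau_j)$ a.s. If there is no fault between $\tau_j$ and $\tau_{j+1}$, then
$$W_{\tau_{j+1}}=\frac{\alpha_{\tau_j}}{\alpha_{\tau_{j+1}}}\big(W_{\tau_j}+\delta_{\tau_j}x_{\tau_j}\big).$$
The ratio is $1+O(\ln\tau_j/\tau_j)$. Also $\|W_{\tau_j}\|=O(\ln\tau_j)$ and $\delta_{\tau_j}=R^{(j)}-K+o(1)$. For large $j$, this update therefore has the form (6).

Apply Lemma 3 with $Y=B+y$. Consider a large $j$ such that $\|W_{\tau_{j-N}}\|\le Y$ and no fault occurs between $\tau_{j-N}$ and $\tau_{j+1}$. Then $c_j\ne\Lambda$, so the executed pair falls under the first case of (5). Together with the other conclusions of Lemma 3, this shows that $j$ is faithful.

Each fault excludes at most $N+1$ indices. In the long run, at least half of all steps are greedy, and there are at most $\zeta$ faults per greedy step. The unfaithful indices thus have upper density at most
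$$40e^{-y/c_0}+(N+1)\zeta .$$
Choose $y$ so that the first term is at most $\eta/2$. This fixes $N$. Then add idle labels until $\zeta\le\zeta_0$ and the second term is at most $\eta/2$.

If $\epsilon=0$, there are no faults. One application of Lemma 3, started at a sufficiently late time, then covers all but finitely many indices. $\square$

### 5.2. Proof of Theorem 2

*Proof.* We construct a finite-state explore-then-commit agent and apply Theorem 1 to it.

**Trials.** A *trial* starts at each greedy step whose observation lies in $\mathcal Z_1$, and it lasts until the next such step. Its *score* is the total reward of its first $H$ greedy steps, or of all of them if there are fewer. Scores lie in $[0,H]$, and each trial starts from a fresh hidden state. The number of trials per episode tends to $1-\epsilon$ a.s., and the number of greedy steps per trial tends to $H$.

Let $J_*\doteq(1-\epsilon)^{H-1}v_*$. Since rewards are nonnegative, it suffices to show that the average score has limit inferior at least $J_*-\eta$.

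**The agent.** The agent counts trials modulo an integer $N_1$. Whenever the count returns to zero, it clears the rest of its memory and starts an *epoch*. Let $R_{\rm ref}$ be the reward of the last greedy step before the epoch. By summing its inputs $\Delta_j$, the agent knows $R^{(j)}-R_{\rm ref}\in\mathcal D$ for every completed greedy step of the epoch. We call these the relative rewards.

Let $\Pi$ be the finite set of deterministic rules that choose the first $H$ greedy actions of a trial from the observations and relative rewards seen in that trial. Later actions are set to a fixed default. In each epoch the agent tests every rule for $n_1$ trials. It then uses the rule with the largest total relative score for the rest of the epoch. This needs only finitely many memory states. Apart from the trial counter, we define the transitions arbitrarily on states and inputs that are inconsistent with this description.

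Given $R_{\rm ref}$, let $J(\varpi)$ be the expected score of the rule $\varpi\in\Pi$. The number of scored steps depends only on the exploration coins. Hence the expected relative score differs from $J(\varpi)$ by a constant that does not depend on $\varpi$.

Some rule implements an optimal history-dependent policy whenever the remaining $H-1$ steps of the episode are greedy. Thus $\max_\varpi J(\varpi)\ge J_*$. Each empirical mean has expected absolute error at most $H/\sqrt{n_1}$, so the selected rule has expected score at least $J_*-2|\Pi|H/\sqrt{n_1}$.

We can therefore choose $n_1$ and then $N_1$ so that, given the past, each epoch has expected total score at least $N_1(J_*-\eta/3)$. These choices depend on neither the POMDP nor $\epsilon$.

Let $N_2\doteq\lceil3H/\eta\rceil N_1$. From any memory state, a block of $N_2$ consecutive trials contains at least $N_2/N_1-1$ complete epochs that start after its first trial. The agent's expected total score in the block is thus at least $N_2(J_*-2\eta/3)$, even conditionally on the first observation.

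**Transfer to $Q$-learning.** Apply Theorem 1 to this agent with accuracy $\eta'\doteq\eta/(3N_2H^2)$. This gives $w_t\to0$. Split the trials of $Q$-learning into blocks of $N_2$. Let $S_k$ be the total score of block $k$, and let $E_k$ be the event that it contains an unfaithful index. Let $\mathcal H_k$ be the history just before its first action.

The decoded memory state at the start of the block is $\mathcal H_k$-measurable. Couple $Q$-learning with the agent started from that state, using the same exploration and the same environment responses for as long as their actions agree. Outside $E_k$, they agree throughout the block. Hence
$$\mathbb E[S_k\mid\mathcal H_k]\ge N_2(J_*-2\eta/3)-N_2H\Pr(E_k\mid\mathcal H_k).$$

By Theorem 1, the blocks in which $E_k$ occurs have upper density at most $N_2H\eta'$. Applying Lemma 6 to $S_k$ and to the indicator of $E_k$ gives
$$\liminf_{k\to\infty}\frac{S_1+\dots+S_k}{kN_2}\ge J_*-\frac{2\eta}3-N_2H^2\eta'=J_*-\eta\qquad\text{a.s.}\qquad\square$$

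### 5.3. Proof of Theorem 3

*Proof.* By (1), $\|w_{t+1}-w_t\|\le C\alpha_t(1+\|w_t\|)$ for a constant $C$. By Lemma 7, each action probability therefore changes by $O(\alpha_t)$ in one step, with a deterministic constant.

Condition on the history just before the episode starting at time $kH$ is initialized. This history determines $w_{kH-1}$. Throughout the episode, the behavior policy is within $O(\alpha_{kH-1})$ of $\mu_{w_{kH-1}}$ in total variation. After summing over labels, the latter is a fixed memoryless policy.

Coupling the $H$ steps shows that the conditional expected return is at most $v_{\rm mem}+O(\alpha_{kH-1})$. Lemma 6 completes the proof. $\square$

## 6. Conclusion

The policies that a feature map expresses do not limit the online performance of $\epsilon$-greedy linear $Q$-learning. With duplicated actions and shifted rewards, three weights converging to zero can run any finite-state agent, including one that learns to act near-optimally under partial observability. The adaptive-temperature softmax policy cannot do this, so the two behavior policies are not interchangeable.

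Our features encode the agent, and the number of labels, the shift, and the time needed to stabilize can all be very large. It remains open how much memory arises with few labels or a small shift, and how much arises with features used in practice.

## References

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

Block, H. D. and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 1970.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. *COLT*, 2019.

Dijkstra, E. W. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 1974.

Finn, C. and Levine, S. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. *ICLR*, 2018.

Gopalan, A. and Thoppe, G. Does DQN learn? arXiv:2205.13617, 2022.

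Gordon, G. J. Reinforcement learning with function approximation converges to a region. *NeurIPS 13*, 2001.

Kara, A. D. and Yüksel, S. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. arXiv:2103.12158, 2021.

Krueger, D., Maharaj, T., and Leike, J. Hidden incentives for auto-induced distributional shift. arXiv:2009.09153, 2020.

Littman, M. L. Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*, 1994.

Liu, X., Xie, Z., and Zhang, S. Linear $Q$-learning does not diverge in $L^2$: Convergence rates to a bounded set. *ICML*, 2025. arXiv:2501.19254.

Liu, X., Xie, Z., and Zhang, S. Extensions of Robbins–Siegmund theorem with applications in reinforcement learning. *JMLR*, 2026. arXiv:2509.26442.

Mehta, P. and Meyn, S. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.

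Meyn, S. The projected Bellman equation in reinforcement learning. *IEEE Transactions on Automatic Control*, 2024.

Perkins, T. J. and Pendrith, M. D. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *ICML*, 2002.

Peshkin, L., Meuleau, N., and Kaelbling, L. P. Learning policies with external memory. *ICML*, 1999.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.

Singh, S. P., Jaakkola, T., and Jordan, M. I. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

Sinha, A., Geist, M., and Mahajan, A. Periodic agent-state based Q-learning for POMDPs. arXiv:2407.06121, 2024.

Sutton, R. S. Open theoretical questions in reinforcement learning. *EuroCOLT*, 1999.

Sutton, R. S., Koop, A., and Silver, D. On the role of tracking in stationary environments. *ICML*, 2007.

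Watkins, C. J. C. H. and Dayan, P. Q-learning. *Machine Learning*, 1992.

Welling, M. Herding dynamical weights to learn. *ICML*, 2009.

## A. Auxiliary Lemmas

**Lemma 5** (Robbins & Siegmund, 1971)**.** *Let $X_t,Y_t\ge0$ be adapted, and let $a_t,b_t\ge0$ be deterministic and summable. If*
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+a_t)X_t+b_t-Y_t,$$
*then almost surely $X_t$ converges and $\sum_tY_t<\infty$.*

**Lemma 6** (Strong law for martingale differences)**.** *If the $X_k$ are uniformly bounded and $X_k$ is $\mathcal F_{k+1}$-measurable, then $\frac1n\sum_{k\le n}(X_k-\mathbb E[X_k\mid\mathcal F_k])\to0$ a.s.*

**Lemma 7** (Lemma 5 of Liu et al., 2025)**.** *For the policy (2), there is a constant $C$ such that, for all $w,w',z,a,\ell$,*
$$|\mu_w(a,\ell\mid z)-\mu_{w'}(a,\ell\mid z)|\le\frac{C\|w-w'\|}{1+\|w\|+\|w'\|}.$$

## B. Proofs in Section 5.1

In Sections B.2 and B.3, the constants in $O(\cdot)$ may depend on the agent, $\mathcal R$, $\kappa$, and $\beta$. They do not depend on $K$, $W$, or $Y$.

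### B.1. Proof of Lemma 1

*Proof.* Number the memory states $0,\dots,n-1$ and the inputs $0,\dots,p-1$. We use three kinds of codes.

* Each state $q$ has a *small code* $q$, with $\operatorname{st}(q)=q$.
* Each pair $(q,i)$ has a *large code* $[q,i]\doteq-n(1+qp+i)$, with $\operatorname{st}([q,i])=F(q,i)$.
* The two extreme codes are $\pm\Lambda$, where $\Lambda\doteq n^2p+n$, with $\operatorname{st}(\pm\Lambda)=0$.

Define
$$T_iq\doteq[q,i],\qquad T_i[q,i']\doteq F(F(q,i'),i),\qquad T_i(\pm\Lambda)\doteq0 .$$
The last two values are small codes. Property (i) is immediate.

Large codes are at least $n$ apart, and their images lie in $[0,n-1]$. So $c-T_ic$ is strictly increasing on large codes, with values in $(-\Lambda,0)$. On small codes it equals $q+n(1+qp+i)$, which is strictly increasing with values in $(0,\Lambda)$. At $\pm\Lambda$ it equals $\pm\Lambda$. Large codes are negative and small codes are nonnegative, so (ii) follows. $\square$

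### B.2. Proof of Lemma 2

*Proof.* Let $\rho_b\doteq W_{3-b}-W_b$. By (4),
$$Kf(z,\ell)^\top W=K\rho_b+gW_b+\beta^2\theta_i(c,\sigma)m-\Big(\frac{g^2}2+\beta^2\phi_i(c,\sigma)\Big)\frac{\rho_b}K.\tag{7}$$
The extreme values of $g$ are $\pm\bar g$, and those of $\theta_i$ are $\pm\Gamma$ for every $i$. For fixed $b$, the maximum of (7) is therefore
$$K\rho_b+\bar g|W_b|+\beta^2\Gamma|m|+O(|\rho_b|/K).$$
If $\rho_b>0$, this exceeds the maximum for the other value of $b$ by at least $(2K-\bar g-O(1/K))\rho_b>0$. Hence every maximizing label has $W_b=u$. It follows that
$$K\max_\ell f(z,\ell)^\top W=\big(1+O(K^{-2})\big)\big(K(v-u)+\bar g|u|+\beta^2\Gamma|m|\big).$$
The last factor does not depend on $z$. It is continuous, positively homogeneous, and positive for $W\ne0$. Also, the vectors in (5) are exactly the vectors $f(z,\ell)$, and idle labels have value zero. This proves (i) for large $K$.

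With $W_b=u$, the triple $(g,c,\sigma)$ maximizes
$$\big(gu-\lambda g^2/2\big)+\beta^2\big(\theta_i(c,\sigma)m-\lambda\phi_i(c,\sigma)\big).\tag{8}$$
Suppose $\lambda>0$. Holding $g$ fixed and using (3) gives $m/\lambda\in J(c,\sigma)$.

For every $g$, the maximum of the second bracket in (8) is within $\lambda\Phi$ of $\Gamma|m|$. So the chosen $g$ maximizes the first bracket up to $2\beta^2\lambda\Phi$. Completing the square gives
$$(u/\lambda-g)^2\le\operatorname{dist}(u/\lambda,\mathcal G)^2+4\beta^2\Phi,$$
which proves (ii) by the choice of $\beta$.

For (iii), if $0<\lambda\le3$, then $|u/\lambda|\ge10>\bar g$. Part (ii) gives $|g-\bar g\operatorname{sgn}u|\le\kappa/4$. Distinct elements of $\mathcal G$ are at least $2\kappa$ apart, so $g=\bar g\operatorname{sgn}u$. If $\lambda=0$, the maximum of the second bracket in (8) does not depend on $g$, so $g$ maximizes $gu$. $\square$

### B.3. Proof of Lemma 3

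*Proof.* By (4), (6), and Lemma 2(ii), one update changes the smaller coordinate, the larger coordinate, and the memory as follows:
$$
\begin{aligned}
u&\mapsto u+K-R-g+O(1/K),\\
v&\mapsto v-K+R+O(1/K),\\
m&\mapsto m-\theta_i(c,\sigma)+O(1/K).
\end{aligned}\tag{9}
$$
The first two results are then sorted to give the new $u$ and $v$. We proceed in four stages. The conclusion of each holds permanently after a number of updates bounded in terms of $Y$ and the construction.

**Stage 1: $\lambda\le3$.** The new value of $v-u$ is
$$|v-u-2K+2R+g+O(1/K)|\le\max(v-u-K,\,3K)$$
for large $K$. Thus $\lambda_{j+1}\le\max(\lambda_j-1,3)$. From now on, Lemma 2(iii) applies.

**Stage 2: $|u|\le68$ and $|v-K|\le68$.** Let $\psi(y)\doteq(|y|-40)^+$ and
$$P_j\doteq\psi(u_j)+\psi(v_j-K).$$
By convexity, $\psi(y)-\psi(y-K)$ is nondecreasing. So sorting the two coordinates cannot increase the expression defining $P$. Since $\psi$ is 1-Lipschitz, (9) gives
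$$P_{j+1}\le\psi(v_j-K)+\psi(u_j-g_j)+3 .$$

If $|u_j|<30$, then $\psi(u_j-g_j)=0$. Otherwise $|u_j-g_j|=|u_j|-\bar g$. Hence $P_{j+1}\le P_j+3$ always, and $P_{j+1}\le P_j-5$ when $|u_j|\ge50$.

Suppose $P_j\ge22$ and $|u_j|<50$. Then $|v_j-K|\ge52$. For large $K$, both new coordinates in (9) have absolute value at least $50$, so $|u_{j+1}|\ge50$. Thus, whenever $P_j\ge22$, one of the next two updates lowers $P$ by at least $5$. In all cases,
$$P_{j+2}\le\max(P_j-2,\,28).$$
Eventually $P_j\le28$, which gives the claim.

In particular, $\lambda_j=1+O(1/K)$ from now on. For large $K$, the two coordinates also exchange roles at every update.

**Stage 3: $D(g_j)=\Delta_j$.** Let $s_j\doteq u_j-g_j$. Following one coordinate through two updates of (9) gives
$$v_{j+1}=K-R^{(j)}+s_j+O(1/K),\qquad u_{j+2}=\Delta_{j+2}+s_j+O(1/K).\tag{10}$$
Both $\Delta_{j+2}\pm\kappa$ belong to $\mathcal G$, so
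$$\operatorname{dist}(\Delta_{j+2}+s_j,\mathcal G)\le\big||s_j|-\kappa\big|.$$
By Stage 2, $u_{j+2}/\lambda_{j+2}=u_{j+2}+O(1/K)$. For large $K$, Lemma 2(ii) then yields
$$|s_{j+2}|\le\big||s_j|-\kappa\big|+\kappa/2\le\max\big(|s_j|-\kappa/2,\ 3\kappa/2\big).$$
Eventually $|s_j|\le3\kappa/2$ for all $j$. By (10), $|g_j-\Delta_j|\le3\kappa+O(1/K)<4\kappa$. Hence $|D(g_j)-\Delta_j|<5\kappa$, and the two are equal.

**Stage 4: the memory.** Let $i_j\doteq(z_j,\Delta_j)$ and $d_j\doteq\operatorname{dist}(m_j,\mathcal C)$. By Lemma 2(ii), $m_j\in\lambda_jJ(c_j,\sigma_j)$. The finite endpoints of $J(c_j,\sigma_j)$ lie in $[-\Lambda,\Lambda]$. So $m_j$ is within $O(1/K)$ of $J(c_j,\sigma_j)$, and therefore
$$m_j-c_j=\sigma_jd_j+O(1/K).\tag{11}$$
Substituting the definition of $\theta_i$ into (9) gives, for large $K$,
$$|m_{j+1}-T_{i_j}c_j|\le\big|d_j-\tfrac15\big|+\tfrac1{10}\le\max\big(d_j-\tfrac1{10},\ \tfrac3{10}\big).\tag{12}$$

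The left side is at least $d_{j+1}$. The earlier stages take boundedly many updates, each of which changes $m$ by a bounded amount. So $d_j\le3/10$ after boundedly many more.

Codes are integers. By (11), $c_j$ is then the unique code nearest to $m_j$. By (12), $T_{i_j}c_j$ is the unique code nearest to $m_{j+1}$. After one more update, $c_j$ is always the image of the previous code, so $c_j\ne\pm\Lambda$. Lemma 1(i) gives the remaining claim. $\square$

### B.4. Proof of Lemma 4

*Proof.* **Convergence.** At a greedy step, $x_t^\top w_t=V(Z_t,w_t)\ge c_0\|w_t\|$. Since $K\ge2$, Lemma 2(i) also gives
$$\delta_t\le-1-\tfrac{1-\gamma}2V(Z_t,w_t).$$
Hence $\delta_tx_t^\top w_t\le-c_1(\|w_t\|+\|w_t\|^2)$ for some $c_1>0$. This product is zero at an idle step and at most $C(\|w_t\|+\|w_t\|^2)$ at a fault. Moreover, $\|\delta_tx_t\|^2\le C(1+\|w_t\|^2)$ at every step. Neither $c_1$ nor $C$ depends on $\zeta$.

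Let $\mathcal F_t$ be the history through $Z_t$. A step is greedy with probability at least $1/2$, so for $\zeta\le c_1/(4C)$,
$$\mathbb E\big[\|w_{t+1}\|^2\mid\mathcal F_t\big]\le(1+C\alpha_t^2)\|w_t\|^2+C\alpha_t^2-\tfrac{c_1}2\alpha_t\|w_t\| .$$
By Lemma 5, $\|w_t\|$ converges and $\sum_t\alpha_t\|w_t\|<\infty$. Since $\sum_t\alpha_t=\infty$, we get $w_t\to0$ a.s.

**The rescaled weights.** Under Assumption LR, $1/\alpha_{t+1}-1/\alpha_t$ is bounded. Almost surely, therefore,
$$W_{t+1}=W_t+\delta_tx_t+\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)w_{t+1}=W_t-(K-R_{t+1})x_t+o(1).$$
Let $t_*$ be a random time after which the $o(1)$ term has norm at most $c_0/8$.

Put $X\doteq K\max\|f(z,\ell)\|$ and $B_0\doteq X^2/c_0+X$. At a greedy step,
$$\|W_t-(K-R_{t+1})x_t\|^2\le\|W_t\|^2-2c_0\|W_t\|+X^2 .$$
Treating the cases $\|W_t\|\ge X^2/c_0$ and $\|W_t\|<X^2/c_0$ separately gives
$$\|W_t-(K-R_{t+1})x_t\|\le\max(\|W_t\|-c_0/2,\ B_0).$$

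Let $B\doteq B_0+c_0$ and $U_t\doteq(\|W_t\|-B)^+$. For $t\ge t_*$ we obtain $U_{t+1}\le(U_t+\chi_t)^+$, where
$$\chi_t\doteq\begin{cases}-3c_0/8&\text{at a greedy step,}\\ c_0/8&\text{at an idle step,}\\ X+c_0/8&\text{at a fault.}\end{cases}$$
The $\chi_t$ are i.i.d. For sufficiently small $\zeta_0$ and all $\zeta\le\zeta_0$,
$$\mathbb E\,e^{\chi_t/c_0}\le\tfrac12\big(e^{-3/8}+e^{1/8}\big)+\zeta e^{X/c_0+1/8}\le0.95 .$$
In particular, $\mathbb E\chi_t<0$ by Jensen's inequality.

Extend the i.i.d. sequence to negative times and define the stationary ergodic process
$$U_t^*\doteq\sup_{k\ge0}(\chi_{t-k}+\dots+\chi_{t-1}).$$
Unrolling the recursion gives
$$U_t\le\max\big(U_{t_*}+\chi_{t_*}+\dots+\chi_{t-1},\ U_t^*\big).$$
The first argument tends to $-\infty$, so $U_t\le U_t^*$ eventually. Markov's inequality and a union bound give
$$\Pr(U_t^*>y)\le\sum_{k\ge1}0.95^ke^{-y/c_0}\le20e^{-y/c_0}.$$
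Taking $y=2c_0\ln t$ and applying the Borel–Cantelli lemma shows that $\|W_t\|=O(\ln t)$. For fixed $y$, the ergodic theorem gives the density bound. $\square$
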